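# Limits of elemental sets in multivariate location and dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of location and dispersion are often approximated by searching $K$ elemental sets of $p+1$ cases. We find how accurate such a search can be as $K\to\infty$, up to and including exhaustive search. For a continuous unimodal elliptical density in fixed dimension $p\ge2$, the best elemental fit has error of exact order $K^{-1/D}$, where $D=(p^2+3p-2)/2$. Under a local regularity condition, the minimum volume ellipsoid computed from all elemental sets is asymptotically equivalent to the exact estimator if and only if $p\le4$. For normal data with $p\to\infty$ and $n/p\to\infty$, we give a sharp formula for the smallest condition number of an elemental fit. In that setting, even exhaustive search cannot estimate the shape consistently, under any criterion, unless $(\log n)/p\to\infty$.

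**KEY WORDS:** Condition Number; MVE; Poisson Process; Random Matrices; Resampling; Robust Estimation.

## 1 Introduction

Suppose that the cases $x_1,\dots,x_n\in\mathbb R^p$, $p\ge2$, follow the elliptical model
$$x_i=\mu+\Sigma^{1/2}z_i, \tag{1}$$
where the $z_i$ are iid with a spherically symmetric density. The estimators below are affine equivariant, so we measure errors in standardized coordinates and take $\mu=0$ and $\Sigma=I$.

Write the center and shape of an ellipsoid as $\theta=(u,H)$, where $u\in\mathbb R^p$ and $H$ is symmetric with trace zero. The true value is $\theta=0$, and $\theta$ has dimension
$$D=(p^2+3p-2)/2 .$$
The volume of $E(\theta,r)=\{x:(x-u)^Te^{-H}(x-u)\le r^2\}$ is a constant times $r^p$. Let $R_n(\theta)$ be the smallest $r$ for which $E(\theta,r)$ covers $h=\lfloor(n+p+1)/2\rfloor$ cases. The minimum volume ellipsoid (MVE) estimator $\hat\theta$ of Rousseeuw (1985) minimizes $R_n$. It has high breakdown, and Davies (1992) showed that its rate is $n^{1/3}$.

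The classical approximation to the MVE (Rousseeuw and van Zomeren 1990) uses *elemental sets* $J$ of $k=p+1$ cases. Let $\bar x_J$ be their mean, and let
$$W_J=\sum_{i\in J}(x_i-\bar x_J)(x_i-\bar x_J)^T,\qquad \theta_J=\big(\bar x_J,\ \log\{W_J/(\det W_J)^{1/p}\}\big).$$
Every affine equivariant rule that treats these cases symmetrically gives this center and shape (Tyler 2010).

Let $\mathcal J$ consist of $K=K_n$ elemental sets, drawn at random without replacement and independently of the data. Exhaustive search is the case $K=\binom nk$. The *algorithm estimator* $\theta_A$ minimizes $R_n(\theta_J)$ over $\mathcal J$. The *best elemental fit* $\theta_o$ minimizes $\|\theta_J\|$, where
$$\|\theta\|^2=|u|^2+\frac{\rho^2}{2(p+2)}\operatorname{tr}H^2 \tag{2}$$
and $\rho$ is the population median of $|x_i|$. The weights in (2) do not affect rates. We write $U_n\asymp_PV_n$ if each sequence is $O_P$ of the other, and "with high probability" means with probability tending to one. The letters $c$ and $C$ denote positive constants that may change.

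The best elemental fit limits what any selection criterion can achieve. Hawkins and Olive (2002) used this idea in regression. Olive and Hawkins (2007) showed that the best of all elemental regression fits has error $O_P(n^{-1})$, and concluded that the restriction to elemental fits is asymptotically harmless. For the MVE, exhaustive elemental search need not find the exact estimator in a given sample (Cook, Hawkins, and Weisberg 1993), but the order of the resulting error does not seem to have been determined.

Section 2 determines it for fixed $p$ and continuous unimodal densities that are smooth, with negative slope, at radius $\rho$. Exhaustive search is asymptotically equivalent to the exact MVE for $p\le4$. For $p\ge5$ it has the slower rate $n^{(p+1)/D}$, roughly $n^{2/p}$.

Section 3 treats normal data with $p\to\infty$, $n/p\to\infty$ and $K\to\infty$. Let $\kappa_o$ be the minimum over $\mathcal J$ of the condition number $\lambda_{\max}(W_J)/\lambda_{\min}(W_J)$, which equals one for the correct shape. The main result, Theorem 7, is
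$$\kappa_o=(1+o_P(1))\left(\frac{1+\sqrt y}{1-\sqrt y}\right)^2,\quad\text{where } 0<y<1 \text{ and } y-1-\log y=\frac{4\log K}{p^2}. \tag{3}$$

For fixed $y$, the squared ratio in (3) is the limiting condition number of the sample covariance matrix of $p/y$ normal cases (Geman 1980; Silverstein 1985). Thus $p/y$ acts as an effective sample size for the whole search. It is only $p+(1+o(1))\sqrt{8\log K}$ when $\log K=o(p^2)$. For $p=100$ and $n=10^6$, the formula values the best of all $10^{446}$ elemental sets at about 290 cases. Theorem 9 shows that, when $\log K=o(p^2)$, the ellipsoid returned by the algorithm is too large by a factor of order $(p^2/\log K)^{1/4}$ *per dimension*.

These results concern estimators that return an elemental center and shape. They do not cover algorithms that go on to refine an elemental start, such as that of Rousseeuw and Van Driessen (1999).

## 2 Elemental ellipsoids in fixed dimension

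In this section $p\ge2$ is fixed, and the following conditions are used.

(A1) The cases have density $g(|x|)$, where $g$ is continuous and nonincreasing on $[0,\infty)$.

(A2) The function $g$ is continuously differentiable near $\rho$, and $g'(\rho)<0$.

An elemental fit is close to the truth when its cases nearly form a regular simplex centered at the origin. The first theorem shows that overlaps between elemental sets do not affect how often this happens. It is a Poisson limit of the kind studied by Silverman and Brown (1978).

**Theorem 1.** *Suppose that (A1) holds and $K\to\infty$. There is a constant $0<\psi_0<\infty$ such that, for every nonrandom sequence $\theta_n\to0$, the points $K^{1/D}(\theta_J-\theta_n)$, $J\in\mathcal J$, converge in distribution to a Poisson process on $\mathbb R^D$ with intensity $\psi_0$. Consequently $\|\theta_o\|\asymp_PK^{-1/D}$, and the limit law of $K^{1/D}\theta_o$ has density*
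$$\psi_0\exp(-\psi_0V_D\|v\|^D), \tag{4}$$
*where $V_D$ is the volume of the unit ball.*

**Proof.** Let the unit vectors $a_1,\dots,a_k$ form a regular simplex centered at $0$. By polar decomposition, $k$ affinely independent cases have a unique representation
$$x_i=u+s\,e^{H/2}Oa_i$$
with $s>0$ and $O$ orthogonal. Then $\theta_J=(u,H)$, and $s$ does not depend on the order of the cases. The joint density of $(\theta_J,s)$ is
$$\psi(\theta,s)=\chi(H)\,s^{p^2-1}\int\prod_{i=1}^kg(|u+se^{H/2}Oa_i|)\,dO,$$
where the Jacobian factor $\chi$ is continuous and positive. By (A1), $g(r)\le C\min(1,r^{-p})$. Hence $\psi$ is continuous, and $\psi(\theta,s)\le C\min(1,s^{-p-1})$ for $\theta$ near zero. Put $\psi_0=\int\psi(0,s)\,ds$, which is finite and positive.

Let $\epsilon=K^{-1/D}$, let $B$ be a finite union of bounded boxes, and fix $M>1$. Let $I_J$ indicate that $\theta_J\in\theta_n+\epsilon B$ and $1/M\le s\le M$. By dominated convergence,
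$$K\,EI_J\to\operatorname{vol}(B)\int_{1/M}^M\psi(0,s)\,ds .$$
Likewise, the limiting expected number of sets excluded by the restriction on $s$ tends to zero as $M\to\infty$.

Write $\theta_n=(u_n,H_n)$ and $w_i=e^{-H_n/2}(x_i-u_n)$. The $w_i$ are iid with density at most $g(0)$. If $I_J=1$, then $w_i=sOa_i+O(\epsilon)$. Hence, in any ordering of $J$,
$$w_i^Tw_l=|w_1|^2a_i^Ta_l+O(\epsilon),\qquad \sum_iw_i=O(\epsilon).$$
Fix $w_1,\dots,w_i$ compatible with $I_J=1$, where $1\le i<p$. Any $p$ of the $a_l$ are linearly independent. So the projection of $w_{i+1}$ on the span of $w_1,\dots,w_i$, and its distance from that span, are determined up to $O(\epsilon)$. This confines $w_{i+1}$ to a set of volume $O(\epsilon^{i+1})$. Given the first $p$ cases, the last is confined to volume $O(\epsilon^p)$.

Suppose that $J$ and $J'$ share $j$ cases, $1\le j\le p$. Listing the shared cases first and multiplying these bounds gives
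$$EI_JI_{J'}=O(\epsilon^{2D-d_j}),\qquad d_j=j(j+1)/2-1 .$$
The expected number of such pairs in $\mathcal J$ is $O(K^2n^{-j})$, so their total contribution is $O(n^{-j}K^{d_j/D})$. This tends to zero, because $K\le n^k$ and
$$\frac Dk-\frac{d_j}j\ge\frac Dk-\frac{d_p}p=\frac{p^2-p+2}{2p(p+1)}>0 .$$
The sum of $EI_J\,EI_{J'}$ over intersecting pairs, including $J=J'$, has expectation $O(1/K+1/n)$.

Given $\mathcal J$, these two sums bound, up to a constant, the total variation distance from $\sum I_J$ to the Poisson law with the same mean (Arratia, Goldstein, and Gordon 1989, Theorem 1). Letting $M\to\infty$ shows that the mean count and the void probability of $B$ have the required Poisson limits. This implies convergence of the point process (Kallenberg 2002, Proposition 16.17). Finally, (4) is the density of the point of that process nearest the origin. QED

The next theorem shows that the MVE criterion reaches this bound until sampling error takes over. The expansion of the criterion follows the approach of Kim and Pollard (1990) and Davies (1992).

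**Theorem 2.** *Suppose that (A1) and (A2) hold and $K\to\infty$.*

*(a) If $K/n^{D/3}\to0$, then $P(\theta_A=\theta_o)\to1$, so $K^{1/D}\theta_A$ has limit law (4).*

*(b) If $K/n^{D/3}\to\infty$, then $\|\theta_A-\hat\theta\|=o_P(n^{-1/3})$.*

**Proof.** Let $F(\theta,r)$ be the probability of $E(\theta,r)$, and let $F_n(\theta,r)$ be its empirical probability. Since $E(\theta,r)$ and $E(0,r)$ have equal volume,
$$F(0,r)-F(\theta,r)=\int_{E(\theta,r)\triangle E(0,r)}|g(|x|)-g(r)|\,dx . \tag{5}$$
For $r$ near $\rho$ and $\|\theta\|\ge\delta$, the volume of this symmetric difference is bounded away from zero. By (A2), so is (5). The uniform law of large numbers for ellipsoids gives $\delta'>0$ such that, with high probability,
$$\inf_{\|\theta\|\ge\delta}R_n(\theta)>\rho+\delta' .$$
Also $R_n(0)=\rho+O_P(n^{-1/2})$. Comparing ellipsoids with nested balls shows that, with high probability, $\Delta_n(\theta)=R_n(\theta)-R_n(0)$ satisfies $|\Delta_n(\theta)|\le C\|\theta\|$ near zero. Since $\theta_o\to0$ in probability, both $\hat\theta$ and $\theta_A$ are consistent.

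In the unit direction $e$, the boundary of $E(\theta,r)$ is at distance
$$r+u^Te+\tfrac r2\,e^THe+O(\|\theta\|^2)$$
from the origin. The average of $(u^Te+\rho\,e^THe/2)^2$ over the unit sphere is $\|\theta\|^2/p$. Therefore (5) equals $(c_2+o(1))\|\theta\|^2$ as $(\theta,r)\to(0,\rho)$, with $c_2>0$. Let $c_1>0$ be the derivative of $F(0,r)$ at $\rho$.

Put $Z_n(\theta,r)=(F_n-F)(\theta,r)-(F_n-F)(0,\rho)$. Ellipsoids form a VC class. Those with parameters within $\delta$ of $(0,\rho)$ differ from $E(0,\rho)$ only inside a shell of probability $O(\delta)$. The probability of the symmetric difference of two of them is at most a constant times the distance between their parameters. The results of Kim and Pollard (1990, Lemmas 4.1, 4.5 and 4.6) therefore give two facts.

(i) For each $\eta>0$, uniformly near $(0,\rho)$,
$$|Z_n(\theta,r)|\le\eta(\|\theta\|^2+|r-\rho|^2)+O_P(n^{-2/3}).$$

(ii) The process $n^{2/3}Z_n(n^{-1/3}v,\rho+n^{-1/3}w)$ converges weakly, uniformly on compact sets, to a continuous centered Gaussian process $G(v,w)$. The variance of an increment is proportional to the $L_1$ distance between the corresponding first order boundary displacements.

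Almost surely, no ellipsoid has more than $D+1$ cases on its boundary. Hence $F_n(\theta,R_n(\theta))=1/2+O(1/n)$ uniformly in $\theta$. Subtracting the same equation at $\theta=0$ gives
$$(c_1+o_P(1))\Delta_n(\theta)=(c_2+o_P(1))\|\theta\|^2-Z_n(\theta,R_n(\theta))+Z_n(0,R_n(0))+O(1/n), \tag{6}$$
uniformly over shrinking neighborhoods of zero. By (i), for each $\eta>0$ and on such neighborhoods,
$$\big|c_1\Delta_n(\theta)-c_2\|\theta\|^2\big|\le\eta\|\theta\|^2+O_P(n^{-2/3}). \tag{7}$$
Since $\Delta_n(\hat\theta)\le0$ and $\Delta_n(\theta_A)\le\Delta_n(\theta_o)$, it follows that $\hat\theta=O_P(n^{-1/3})$ and
$$(c_2-\eta)\|\theta_A\|^2\le(c_2+\eta)\|\theta_o\|^2+O_P(n^{-2/3}). \tag{8}$$

In case (a), Theorem 1 and (8) give $\|\theta_A\|/\|\theta_o\|\to1$ in probability. By Theorem 1, the ratio of the second smallest $\|\theta_J\|$ to the smallest converges in law to a variable that exceeds one almost surely. Hence $\theta_A=\theta_o$ with high probability.

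In case (b), (8) gives $\theta_A=O_P(n^{-1/3})$. By (7), $R_n(n^{-1/3}v)-\rho=o_P(n^{-1/3})$ uniformly on compact sets. So (6) and (ii) show that
$$c_1n^{2/3}\Delta_n(n^{-1/3}v)\ \Rightarrow\ c_2\|v\|^2-G(v,0).$$
Theorem 1, applied at finitely many centers $n^{-1/3}v$, shows that the points $n^{1/3}\theta_J$ become dense in each compact set. Asymptotic equicontinuity then gives $\Delta_n(\theta_A)\le\Delta_n(\hat\theta)+o_P(n^{-2/3})$.

The limit process has increments of positive variance, so it has a unique minimizer on each closed ball almost surely (Kim and Pollard 1990, Lemma 2.6). The two tight approximate minimizers $n^{1/3}\theta_A$ and $n^{1/3}\hat\theta$ therefore differ by $o_P(1)$. QED

For exhaustive search, $K$ has order $n^{p+1}$. The ratio $(p+1)/D$ exceeds $1/3$ for $p\le4$, is below $1/3$ for $p\ge5$, and is below $1/2$ for $p\ge4$. This gives the following result.

**Corollary 3.** *Suppose that (A1) and (A2) hold and that all elemental sets are searched. If $p\le4$, then $\|\theta_A-\hat\theta\|=o_P(n^{-1/3})$. If $p\ge5$, then*
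$$\|\theta_A\|\asymp_P\|\theta_A-\hat\theta\|\asymp_Pn^{-2(p+1)/(p^2+3p-2)},$$
*and $\|\hat\theta\|/\|\theta_A\|\to0$ in probability. If $p\ge4$, no rule that selects an elemental fit is $\sqrt n$ consistent for $\theta$.*

The exponent is $6/19$ for $p=5$, $11/64$ for $p=10$, and $21/229$ for $p=20$.

## 3 Elemental ellipsoids in high dimension

Throughout this section, (A1) and (A2) are replaced by

(A3) The cases are iid $N_p(0,I)$, with $p\to\infty$, $n/p\to\infty$ and $K\to\infty$.

The lower bound in (3) will follow from a union bound. The harder task is to show that the best of the overlapping elemental sets does as well as the best of $K$ independent ones. We construct a law under which an elemental set is well conditioned, but no proper subset of its cases is too unusual. The truncated second moment method, familiar from random graphs, then finds such a set in the sample.

Let $\Phi$ be the law of a $p\times p$ matrix $Y$ of iid standard normal entries. Let $X_J$ be the $p\times k$ matrix of cases in $J$. Let $Q$ be a $k\times p$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Then $Y_J=X_JQ$ has law $\Phi$, is independent of $\bar x_J$, and satisfies $W_J=Y_JY_J^T$.

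Call a set or function *invariant* if it depends only on the singular values of $Y$. Let $\nu$ be a law with an invariant density $L$ relative to $\Phi$, and let $L_j$ be the corresponding density of the first $j$ columns.

Let $\pi_j$ be the probability that two independently chosen elemental sets share exactly $j$ cases. A union bound and comparison with sampling with replacement (Hoeffding 1963) give
$$\pi_j\le\binom kj\Big(\frac kn\Big)^j,\qquad \sum_j\pi_je^{sj}\le\exp\Big\{\frac{k^2}n(e^s-1)\Big\}\quad(s\ge0). \tag{9}$$

**Lemma 4.** *Let $B$ be an invariant set with $\nu(B)\to1$. Suppose that $L\le\ell$ on $B$, where $\ell/K\to0$. Let $\ell_1,\dots,\ell_p\in(0,\infty]$ satisfy $\sum_{j=1}^p\binom kj\nu(L_j>\ell_j)\to0$. Put*
$$M_0=1,\qquad M_j=\min\big\{\ell,\ E_\Phi[L_j^2\,1(L_j\le\ell_j)]\big\}.$$
*If $\limsup\sum_{j=0}^p\pi_jM_j\le1$, then with high probability $Y_J\in B$ for some $J\in\mathcal J$.*

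**Proof.** Let $T\subset J$ have $j$ cases, $1\le j\le p$. Choose $Q$ so that its first $j$ columns span the vectors that sum to zero and are constant on $J\setminus T$. Let $Y_{J,T}$ be the first $j$ columns of $X_JQ$. By invariance, $L_j(Y_{J,T})$ does not depend on this choice. The cases in $T$ are functions of $(\bar x_J,Y_{J,T})$, and the other columns of $X_JQ$ are independent of this pair.

Define the symmetric function
$$f_J=L(Y_J)\,1\{Y_J\in B\text{ and }L_{|T|}(Y_{J,T})\le\ell_{|T|}\text{ for all such }T\}.$$
Then $f_J\le\ell$, $Ef_J\le1$ and $Ef_J\to1$. Moreover,
$$E(f_J\mid\bar x_J,Y_{J,T})\le L_j(Y_{J,T})\,1\{L_j(Y_{J,T})\le\ell_j\}.$$
If $J\cap J'=T$, conditional independence and Jensen's inequality give
$$Ef_Jf_{J'}=E\big[E(f_J\mid x_i,\ i\in T)^2\big]\le M_j .$$
For disjoint sets, $Ef_Jf_{J'}\le1$. Hence the average $\bar f$ of the $f_J$ over $\mathcal J$ satisfies
$$E\bar f^{\,2}\le\frac\ell K+\frac1{1-\pi_k}\sum_{j=0}^p\pi_jM_j\le1+o(1).$$
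Thus $P(\bar f>0)\ge(E\bar f)^2/E\bar f^{\,2}\to1$. QED

When $\log K=o(p^2)$, a suitable $\nu$ comes from translating the spectrum, a device used by Edelman (1988) to study smallest eigenvalues.

**Lemma 5.** *Suppose that (A3) holds and $\log K=o(p^2)$. Fix $0<\epsilon<1$, put $t=2(1-\epsilon)(\log K)/p$, and let $\omega_n\to\infty$. With high probability, some $J\in\mathcal J$ satisfies*
$$\lambda_{\min}(W_J)\ge t,\qquad\lambda_{\max}(W_J)\le(4+\epsilon)p,\qquad\operatorname{tr}W_J^{-1}\le\omega_n\sqrt{p/t}. \tag{10}$$

**Proof.** Note that $t=o(p)$ and $pt\to\infty$. Let $V$ be a standard $p\times p$ Wishart matrix with $p$ degrees of freedom, and let $U$ be an independent Haar orthogonal matrix. Take $\nu$ to be the law of $U(V+tI)^{1/2}$.

Both $\nu$ and $\Phi$ are invariant under left rotations. So $L_j$ is the ratio of the two densities of the Gram matrix $S$ of the first $j$ columns. The Wishart density gives
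$$L_j=e^{tj/2}\det(I-tS^{-1})^{(p-j-1)/2}\ \text{ if }\lambda_{\min}(S)>t,\qquad L_j=0\ \text{ otherwise}. \tag{11}$$
Let $\ell=K^{1-\epsilon/2}$ and $\ell_j=\infty$. Let $B$ be the set on which $YY^T$ satisfies (10) and $L\le\ell$.

We first show that $\nu(B)\to1$. Recall that $\lambda_{\max}(V)/p\to4$ in probability (Geman 1980) and $1/\lambda_{\min}(V)=O_P(p)$ (Edelman 1988). Thus the first two conditions in (10) hold with high probability.

Delete the last $m\ge2$ rows and columns of $V$ to obtain $V_m$, for which $E\operatorname{tr}V_m^{-1}=(p-m)/(m-1)$. By interlacing,
$$\operatorname{tr}(V+tI)^{-1}\le m/t+\operatorname{tr}V_m^{-1},$$
$$\log\det(I+tV^{-1})\le m\log\{1+t/\lambda_{\min}(V)\}+t\operatorname{tr}V_m^{-1}.$$
Taking $m=\lceil\sqrt{pt}\,\rceil$ in the first bound gives the third condition in (10). Taking $m$ fixed but arbitrarily large in the second shows that $\log\det(I+tV^{-1})=o_P(pt)$. Hence under $\nu$,
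$$\log L=\tfrac12pt+\tfrac12\log\det(I+tV^{-1})=(1-\epsilon+o_P(1))\log K,$$
and $\nu(B)\to1$.

Next let $1\le j\le(1-\epsilon/4)p$, $d=p-j-1$ and $\phi=\operatorname{tr}S^{-1}$. Under $\Phi$, the inverse Wishart moments (von Rosen 1988) are
$$E\phi=\frac jd,\qquad E\operatorname{tr}S^{-2}=\frac{j(p-1)}{(d+1)d(d-2)} .$$
By (11), $L_j^2\le\exp\{-td(\phi-E\phi)\}$.

For $s\ge0$, let $E_s$ refer to the density of $S$ proportional to
$$(\det S)^{d/2}\exp(-\operatorname{tr}S/2-s\phi).$$
Since $\phi$ is convex, the negative logarithm of this density has second derivative at least $(d/2)\operatorname{tr}[(S^{-1}A)^2]$ in a symmetric direction $A$. The squared derivative of $\phi$ in that direction is at most $\operatorname{tr}S^{-2}\cdot\operatorname{tr}[(S^{-1}A)^2]$.

For a density $e^{-\Psi}$ with positive definite $\nabla^2\Psi$, Brascamp and Lieb (1976) proved that $\operatorname{Var}\phi\le E[\nabla\phi^T(\nabla^2\Psi)^{-1}\nabla\phi]$. Therefore
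$$\operatorname{Var}_s\phi\le\frac2dE_s\operatorname{tr}S^{-2}\le\frac2dE\operatorname{tr}S^{-2}.$$
The last step holds because the ordered Wishart eigenvalues are associated (Dykstra and Hewett 1978), while $\operatorname{tr}S^{-2}$ decreases and $e^{-s\phi}$ increases in each of them.

Now $\operatorname{Var}_s\phi$ is the second derivative of $\log Ee^{-s(\phi-E\phi)}$. Integrating twice up to $s=td$ gives
$$M_j\le\exp\Big\{\frac{t^2j(p-1)}{(d+1)(d-2)}\Big\}\le e^{bj},\qquad b=Ct^2/p, \tag{12}$$
where $C$ depends only on $\epsilon$.

Put $\Lambda=\log(n/k)$, which tends to infinity. Since $\log K\le k(\Lambda+1)$, we have $t=O(\Lambda)$. With $t=o(p)$, this gives $b=o(\Lambda)$. By (9) and (12),
$$\sum_{j\le(1-\epsilon/4)p}\pi_jM_j\le\exp(kb\,e^{b-\Lambda})\le\exp(C\Lambda^2e^{-\Lambda/2})\to1 .$$
For the remaining $j$, use $M_j\le\ell$. By (9), their total contribution is at most
$$2^k\exp\{-(1-\epsilon/4)p\Lambda+(1-\epsilon/2)k(\Lambda+1)\}\to0 .$$
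Lemma 4 completes the proof. QED

For larger $K$ we need the probability that a single elemental set has a bounded condition number. Related Coulomb gas calculations appear in Pérez Castillo, Katzav, and Vivo (2014). For $0<q<1$, put
$$\kappa(q)=\Big(\frac{1+q}{1-q}\Big)^2,\qquad I(q)=\frac{q^2-1-\log q^2}4 .$$

**Lemma 6.** *Fix $0<q<1$ and $0<\epsilon<4$. Under $\Phi$, as $p\to\infty$:*

*(a) the condition number of $YY^T$ is at most $\kappa(q)$ with probability at most $e^{-(I(q)+o(1))p^2}$;*

*(b) all singular values of $Y/\sqrt p$ lie in $[1-q,1+q]$ with probability at least $e^{-(I(q)+o(1))p^2}$;*

*(c) $\lambda_{\max}(YY^T)\le(4-\epsilon)p$ with probability at most $e^{-cp^2}$.*

**Proof.** The eigenvalues of $YY^T/p$ have density
$$N_p^{-1}\prod_{i<l}|\lambda_i-\lambda_l|\prod_i\lambda_i^{-1/2}e^{-p\lambda_i/2},$$
where $p^{-2}\log N_p\to-3/4$ by Stirling's formula for the Wishart normalizing constant. Their empirical measure satisfies a large deviation principle with speed $p^2$ and good rate function
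$$\mathcal I(\sigma)=\frac12\int x\,d\sigma(x)-\frac12\iint\log|x-x'|\,d\sigma(x)\,d\sigma(x')-\frac34$$
(Hiai and Petz 1998). Its only zero is the Marchenko–Pastur law on $[0,4]$. This proves (c).

An interval whose endpoints have ratio $\kappa(q)$ can be parametrized as
$$x=w(q+1/q+2\cos\alpha),\qquad0\le\alpha\le\pi,$$
for some $w>0$. Let $\sigma$ be carried by this interval, and put $\tau=\int\cos\alpha\,d\sigma$. The expansion
$$\log|2\cos\alpha-2\cos\alpha'|=-2\sum_{m\ge1}m^{-1}\cos m\alpha\,\cos m\alpha'$$
shows that the double integral in $\mathcal I$ is at most $\log w-2\tau^2$. Since $w\tau+\tau^2\ge-w^2/4$,
$$\mathcal I(\sigma)\ge\varphi(w):=\frac w2\Big(q+\frac1q\Big)-\frac{w^2}4-\frac12\log w-\frac34 .$$
On $(0,1]$, the minimum of $\varphi$ is $\varphi(q)=I(q)$. If $w>1$, translate $\sigma$ so that the interval starts at zero. Since the translated measure has nonnegative rate,
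$$\mathcal I(\sigma)\ge w(q+1/q-2)/2\ge\varphi(1)\ge I(q).$$
The measures considered, together with the point mass at zero (which has infinite rate), form a weakly closed set. This proves (a).

Equality holds for the law $\sigma^*$ with $w=q$ under which $\alpha$ has density $(1-q\cos\alpha)/\pi$. It is carried by $[(1-q)^2,(1+q)^2]$ and has finite differential entropy. Write the probability in (b) as an expectation over iid $\lambda_i$ with law $\sigma^*$. By Jensen's inequality, its logarithm is at least $-p^2\mathcal I(\sigma^*)-o(p^2)$. QED

**Theorem 7.** *Under (A3), formula (3) holds. In particular, if $\log K=o(p^2)$, then*
$$\kappa_o=(2+o_P(1))\,p^2/\log K. \tag{13}$$

**Proof.** Passing to subsequences, assume that $(\log K)/p^2\to\zeta\in[0,\infty]$.

Suppose first that $\zeta=0$. Then $(1-y)^2\sim8(\log K)/p^2$, so (3) is equivalent to (13). Lemma 5 gives the upper bound. For the lower bound, (11) with $j=p$ shows that $L\ge e^{pt/2}$ wherever $\lambda_{\min}(YY^T)>t$. Hence, for every $t>0$,
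$$\Phi\{\lambda_{\min}(YY^T)>t\}\le e^{-pt/2}. \tag{14}$$
By (14), Lemma 6(c) and a union bound, with high probability every $J\in\mathcal J$ satisfies
$$\lambda_{\min}(W_J)\le2(1+\epsilon)(\log K)/p,\qquad\lambda_{\max}(W_J)\ge(4-\epsilon)p .$$
This proves (13).

Now let $\zeta>0$. The function $I$ decreases continuously from $\infty$ to $0$, and $I(\sqrt y)=(\log K)/p^2$. If $I(q)>\zeta$, Lemma 6(a) and a union bound give $\kappa_o>\kappa(q)$ with high probability. It remains to show that $\kappa_o\le\kappa(q)+o_P(1)$ whenever $I(q)<\zeta$. Fix such a $q$, and fix $\delta>0$ with $I(q)+2\delta<\zeta$.

Partition the event in Lemma 6(b) according to the integer parts of the ordered singular values of $Y$. There are $e^{o(p^2)}$ cells, so some cell $B_0$ has
$$\ell:=1/\Phi(B_0)\le e^{(I(q)+o(1))p^2}=o(K).$$
Let $Y_0$ have law $\Phi$ conditioned on $B_0$, and let $Y'$ be independent with law $\Phi$. For a small fixed $\eta>0$, take $\nu$ to be the law of
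$$Y=\sqrt{1-\eta^2}\,Y_0+\eta Y' .$$
This smoothing preserves $\Phi$, so $L\le\ell$. Let $B$ be the set on which the singular values of $Y/\sqrt p$ lie in $[1-q-5\eta,\,1+q+5\eta]$. Then $\nu(B)\to1$.

The columns are exchangeable under $\nu$ and independent under $\Phi$. By the chain rule and convexity of relative entropy, the increments of $E_\nu\log L_j$ are nondecreasing in $j$. Therefore
$$E_\nu\log L_j\le\frac jp\,E_\nu\log L\le(I(q)+o(1))\,jp . \tag{15}$$

We next show that $\log L_j$ is concentrated. Let the superscript $(j)$ select the first $j$ columns, and let $|\cdot|_F$ be the Frobenius norm. Differentiating the Gaussian mixture gives
$$\nabla\log L_j(A)=A-\eta^{-2}\Big\{A-\sqrt{1-\eta^2}\,E\big(Y_0^{(j)}\mid Y^{(j)}=A\big)\Big\}.$$
Since $|Y_0^{(j)}|_F\le2\sqrt{jp}$, this gradient has norm at most $C(|A|_F+\sqrt{jp})$, where $C$ depends only on $\eta$.

Let $\Psi_j$ be $\log L_j$ composed with projection onto the ball $|A|_F\le5\sqrt{jp}$. Then $\Psi_j$ is $C\sqrt{jp}$-Lipschitz. The matrix $Y^{(j)}$ leaves the ball with probability at most $e^{-2jp}$, and outside the ball $|\Psi_j(A)-\log L_j(A)|\le C|A|_F^2$. So $\Psi_j(Y^{(j)})$ also has mean at most $(I(q)+o(1))jp$, uniformly in $j$.

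Write $Y_0=U\Gamma O$ with independent factors, where $U$ is orthogonal, $\Gamma$ is the diagonal matrix of singular values, and $O$ is Haar on $SO(p)$. Left rotation invariance lets us omit $U$. Replacing $\Gamma$ by a fixed matrix from the same cell changes $\Psi_j$ by at most $Cj\sqrt p=o(jp)$.

The resulting function is $C\sqrt{jp}$-Lipschitz in $Y'$ and $Cp\sqrt j$-Lipschitz in $O$. A 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ in Gaussian space, and at most $Ce^{-cpx^2}$ on $SO(p)$ (Ledoux 2001). Thus the function deviates from its mean by more than $\delta jp/2$ with probability at most $Ce^{-cjp}$.

With $\ell_j=e^{(I(q)+\delta)jp}$, it follows that $\nu(L_j>\ell_j)\le Ce^{-cjp}$ for all $j$ once $p$ is large. Hence
$$\sum_{j=1}^p\binom kj\nu(L_j>\ell_j)\le C\{(1+e^{-cp})^k-1\}\to0 .$$
Also $M_j\le\ell_j$, and eventually $n\ge K^{1/k}\ge e^{(I(q)+2\delta)p}$. By (9),
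$$\sum_{j=0}^p\pi_jM_j\le\exp(k^2e^{-\delta p})\to1 .$$
By Lemma 4, with high probability some $J\in\mathcal J$ has $Y_J\in B$. Since $\eta$ was arbitrary, the result follows. QED

For exhaustive search, $\log K\sim p\log(n/p)$. Theorem 7 then has the following consequence.

**Corollary 8.** *Suppose that (A3) holds and all elemental sets are searched. Then $\kappa_o\to1$ in probability if and only if $(\log n)/p\to\infty$. If $\log n=o(p)$, then*
$$\kappa_o=(2+o_P(1))\,p/\log(n/p).$$

In contrast, the condition number of the full sample covariance matrix tends to one under (A3).

The same proofs, with $k=p$ and $Y_J=X_J$, apply to the square submatrices of a $p\times n$ standard normal matrix. If $p\to\infty$, $n/p\to\infty$ and $\log n=o(p)$, then Lemma 5 and (14) show that the maximum of their smallest singular values is $(1+o_P(1))\sqrt{2\log(n/p)}$. General column selection bounds (Avron and Boutsidis 2013) guarantee only order $p^{-1/2}$.

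The last result concerns the ellipsoid that the MVE algorithm actually returns. Its volume, divided by the volume of the exact MVE, is $\{R_n(\theta_A)/R_n(\hat\theta)\}^p$.

**Theorem 9.** *Suppose that (A3) holds and $\log K=o(p^2)$. Then*
$$R_n(\theta_A)/R_n(\hat\theta)\asymp_P(p^2/\log K)^{1/4}.$$

**Proof.** We first show that $R_n(\hat\theta)^2\asymp_Pp$. The upper bound follows by taking $\theta=0$. Slabs have VC dimension $O(p)=o(n)$. So for a small $c$, with high probability no slab of width $2c$ contains more than $n/4$ cases. The second moment matrix $S$ of any $h$ cases about any center then has all eigenvalues at least $c^2/2$. If $E(\theta,r)$ covers those cases, then $r^2\ge\operatorname{tr}(e^{-H}S)\ge pc^2/2$.

It remains to show that $R_n(\theta_A)^2\asymp_Pp^2/\sqrt{\log K}$. Put $\tau_J=\operatorname{tr}W_J^{-1}$. Given the cases in $J$, the values $(x_i-\bar x_J)^TW_J^{-1}(x_i-\bar x_J)$, $i\notin J$, are iid. Each exceeds four times its mean with probability at most $1/4$. By Anderson's inequality and a Chernoff bound, each is below $c\tau_J$ with probability at most $\sqrt{ec}$.

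We have $k=o(n)$ and $\log K\le k\log(en/k)=o(n)$. Hoeffding's inequality and a union bound therefore show that, with high probability, every $J\in\mathcal J$ satisfies
$$c\,\tau_J\le\frac{R_n(\theta_J)^2}{(\det W_J)^{1/p}}\le4\big(\tau_J+\bar x_J^TW_J^{-1}\bar x_J\big). \tag{16}$$

For the upper bound, take $J$ from Lemma 5 with $\epsilon=1/2$, so that $t=(\log K)/p$. Chi-square tail bounds give $\max_{\mathcal J}|\bar x_J|^2\le C(1+t)$ with high probability. Hence
$$\bar x_J^TW_J^{-1}\bar x_J\le C(1+1/t)\le C\sqrt{p/t}.$$
By (10) and (16), $R_n(\theta_A)^2\le C\omega_n\,p\sqrt{p/t}$ with high probability. Since $\omega_n\to\infty$ was arbitrary, the upper bound follows.

For the lower bound, let $m=\lceil C_0\sqrt{\log K}\,\rceil$, where $C_0$ is a large constant. Then $m\to\infty$ and $m=o(p)$. The singular values of $Y_J$ have the same law as those of a bidiagonal matrix with independent diagonal entries $\alpha_i\sim\chi_{p-i+1}$ and off-diagonal entries $\beta_i\sim\chi_{p-i}$ (Silverstein 1985). Inverting that matrix gives, in law,
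$$\tau_J=\sum_{i\le l}\alpha_i^{-2}\exp(\xi_i+\dots+\xi_{l-1}),\qquad\xi_i=\log(\beta_i^2/\alpha_{i+1}^2).$$
The $\xi_i$ are independent and symmetric. The gamma moment formula gives $Ee^{s\xi_i}\le e^{Cs^2/p}$ for $i\le p/2$ and $|s|\le p/8$.

Keep only the terms with $i\le n_1=\lfloor p/4\rfloor$ and $0\le l-i<n_2=\lfloor p/m\rfloor$. The arithmetic–geometric mean inequality gives
$$\tau_J\ge n_1n_2\Big(\frac1{n_1}\sum_{i\le n_1}\alpha_i^2\Big)^{-1}\exp\Big(\sum_{i\le p/2}b_i\xi_i\Big),$$
with nonrandom weights $0\le b_i\le n_2/n_1\le5/m$. The average of the $\alpha_i^2$ exceeds $2p$ with probability at most $e^{-cp^2}$. A Chernoff bound with parameter $cm^2$ gives $P(\sum b_i\xi_i<-1)\le e^{-cm^2}$. If $C_0$ is large, then with probability $1-o(1/K)$,
$$\tau_J\ge cp/m . \tag{17}$$

By interlacing, the product of the $p-m$ largest eigenvalues of $W_J$ is at least the Gram determinant of $p-m$ columns of $Y_J$. That determinant is distributed as $\prod_{i=m+1}^p\chi_i^2$ with independent factors. For $s=\lfloor m/4\rfloor$ and $i>m$, we have $E(\chi_i^2/i)^{-s}\le2^s$. By Markov's inequality, the determinant is at least $(p/4e)^{p-m}$ except with probability at most $2^{-s(p-m)}=o(1/K)$.

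The other $m$ eigenvalues have geometric mean at least $m/\tau_J$. Since $(m/p)^{m/p}$ is bounded away from zero, these bounds and (17) give
$$(\det W_J)^{1/p}\,\tau_J\ge cp\,\tau_J^{\,1-m/p}\ge cp^2/m .$$
A union bound over $\mathcal J$ and (16) complete the proof. QED
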